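# Identification of Conditional Causal Effects from Arbitrary Sets of Markov Equivalent Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independences determine a causal structure with latent confounders only up to a Markov equivalence class of maximal ancestral graphs (MAGs). Complete identification algorithms are known for such a class and for certain well-behaved subclasses. General background knowledge, however, produces subclasses to which those algorithms do not apply. We give a necessary and sufficient criterion for identifying a conditional causal effect from an arbitrary set of Markov equivalent MAGs. Its main component is a polynomial-time graphical procedure that decides whether two equivalent MAGs imply the same effect. Identifiability is thus decidable in polynomial time when the set is listed. When the set is described by a partial ancestral graph and known edge marks, we show that the problem is coNP-complete.

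## 1 Introduction

The conditional effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ describes how outcomes $\mathbf Y$ respond to an intervention on $\mathbf X$ within a stratum of $\mathbf Z$. When the causal diagram is given, it is known exactly which such effects can be computed from the observational distribution (Tian, 2004; Shpitser and Pearl, 2006). Independence tests, however, reveal only a partial ancestral graph (PAG), which represents an equivalence class of MAGs.

Jaber et al. (2019) proved that their algorithm CIDP is sound for conditional effects given a PAG, and Jaber et al. (2022) obtained a complete algorithm. Chen and Mooij (2026) extended the theory to selection bias. Their graphs may incorporate background knowledge, provided that they retain the balance property of PAGs stated in (F3) below. Without latent variables, effects under background knowledge are well understood (Perković, 2020; Guo and Perković, 2021; Fang et al., 2022; LaPlante and Perković, 2025).

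With latent variables, general knowledge is harder to use. Statements such as "$a$ does not cause $b$" can destroy the balance property and require new orientation rules (Venkateswaran and Perković, 2024). Even finding the implied edge marks is NP-hard (Wang and Zhou, 2026). We therefore work directly with the set of remaining MAGs and assume nothing about its structure. The difficulty is that each MAG may identify the effect by a different expression, and one must decide when these expressions are equal. Our contributions are as follows:

1. We derive a graphical procedure that decides this equality for two Markov equivalent MAGs in polynomial time.

2. We obtain a sound and complete criterion for conditional effects given any set of Markov equivalent MAGs. This covers every Boolean combination of statements about edge marks and causal ancestry.

3. We show that identification under such knowledge is coNP-complete, already for three known marks.

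## 2 Preliminaries

Fix disjoint sets $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ with $\mathbf Y\ne\emptyset$. The letter $X$ always denotes a *treatment*, i.e., a node of $\mathbf X$.

**Structural Causal Models.** A *diagram* is an acyclic graph with directed and bi-directed edges. A model for a diagram has independent latent variables, each shared only by nodes that are pairwise joined by bi-directed edges. Each observed variable takes values in a finite set or a Euclidean space and has a conditional density given its parents and latents. The observational density $P$ is positive, and faithfulness is not required. Sums stand for integrals where appropriate, and identities hold almost everywhere. As usual, $Q[F]$ is the density of $F$ under an intervention on $\mathbf V\setminus F$.

**Graphical Notions.** We write $G_F$ for an induced subgraph, and $\mathrm{pa}$, $\mathrm{sp}$, $\mathrm{An}$, $\mathrm{De}$ for parents, spouses, ancestors and descendants. The last two are reflexive. A *c-component* is a connected component of the bi-directed part, and a *sink* is a node without children. A set $F$ is *tame* in $G$ if no node outside $F$ is both a parent and a spouse of the same c-component of $G_F$. Deleting a sink or a c-component from a tame set leaves it tame.

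A *collider path* has only colliders as interior nodes. It is *minimal* if no proper subsequence with the same ends is a collider path. It is *inducing* if each interior node is an ancestor of an end.

**Ancestral Graphs.** A MAG is a diagram in which no spouse of a node is its ancestor and no inducing path joins non-adjacent nodes. The MAG of a diagram joins two nodes if an inducing path does, and has the same ancestral relations. There is no selection bias. We fix a Markov equivalence class and call its MAGs *members*. Its PAG shows the marks common to all members, called *invariant*, and has circles elsewhere. An asterisk stands for any mark.

For an edge $a\to b$ of a MAG, let $L$ be the c-component of $a$ in the subgraph on $\mathrm{pa}(b)$. The edge is *visible* if some node $w\neq b$, not adjacent to $b$, has an edge into $L$. If it is invisible, ancestrality gives

$$\mathrm{pa}(L)\subseteq \mathrm{pa}(b),\qquad \mathrm{sp}(L)\subseteq L\cup\{b\}\cup \mathrm{sp}(b).\tag{1}$$

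We use the following results.

* **(F1)** Two MAGs are Markov equivalent iff they have the same minimal collider paths, single edges included (Zhao et al., 2005). Hence a collider path of one member has a subsequence with the same ends that is a collider path in all members. Members also have equivalent induced subgraphs.

* **(F2)** Replacing $a\to b$ by $a\leftrightarrow b$ in a member gives a member iff the edge is invisible and is the only directed path from $a$ to $b$. We call such a replacement, or its inverse, a *mark change*, and compute $L$ in the graph containing $a\to b$. Any two members are linked by mark changes (Zhang and Spirtes, 2005, Lemma 1 and Theorem 3).

* **(F3)** The PAG is *balanced*: $a*\!\!\to b\circ\!\!-\!\!*\,c$ implies $a*\!\!\to c$. In particular, the ends of a $\circ\!\!-\!\!\circ$ edge have the same invariant spouses. A member is obtained by turning every $\circ\!\!\to$ into $\to$ and orienting the $\circ\!\!-\!\!\circ$ edges acyclically without unshielded colliders (Zhang, 2008b, Lemma A.1 and Theorem 2).

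* **(F4)** If $a\to b$ is visible in $M$, no diagram with MAG $M$ has an inducing path between $a$ and $b$ that is into $a$. If it is invisible, adding $a\leftrightarrow b$ to $M$ gives a diagram with MAG $M$ (Zhang, 2008a, Lemma 9 and the proof of Lemma 10).

* **(F5)** Markov equivalent MAGs parameterize the same nonsingular Gaussian distributions (Richardson and Spirtes, 2002, Section 8).

**Identification in Causal Diagrams.** Let $A$ be the set of ancestors of $\mathbf Y\cup\mathbf Z$ in $G_{\mathbf V\setminus\mathbf X}$. A set $F$ with $\mathbf Y\subseteq F\subseteq A$ is *saturated* if it contains

* every parent of $F$ outside $\mathbf X\cup\mathbf Z$,
* every spouse of $F$ in $A$, and
* every child of $F\setminus\mathbf Z$ in $A$.

Let $R=R(G)$ be the smallest saturated set and $T=R\setminus \mathbf Z$. The nodes of $R$ are the requisite nodes of Shachter (1998). For saturated $F$, the factorization $Q[A]=Q[F]\,Q[A\setminus F]$ gives $P_{\mathbf x}(\mathbf y|\mathbf z)=\Phi(Q[F])$, where

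$$\Phi(Q[F])=\frac{\sum_{F\setminus(\mathbf Y\cup\mathbf Z)}Q[F]}{\sum_{F\setminus\mathbf Z}Q[F]}.$$

* **(F6)** The effect is identifiable in a diagram $G$ iff each c-component $S$ of $G_R$ is reached from $\mathbf V$ by alternately restricting to the ancestors of $S$ and to the c-component containing $S$ (Tian, 2004; Shpitser and Pearl, 2006; for positive distributions, Kivva et al., 2023). In that case $R$ is tame.

**Lemma 1.** *(a) Each $r\in R\cap\mathbf Z$ ends a collider path that starts in $T$, is into $r$, and has its interior in $R\cap\mathbf Z$. Each $t\in T$ is linked to $\mathbf Y$ by a chain of collider paths with ends in $T$ and interiors in $\mathbf Z$.*

*(b) Each $r\in R$ has a* relay: *a walk in $G_R$ from $r$ to $\mathbf Y$ whose colliders, once an arrow into $r$ is prefixed, are exactly its occurrences of nodes of $\mathbf Z$.*

*Proof.* Generate $R$ from $\mathbf Y$ by the three rules. For (a), each added edge starts or extends a path of the stated kind.

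For (b), nodes of $\mathbf Y$ have trivial relays. If $c$ is added as a parent of $r$, or if $c\in\mathbf Z$ is added as a spouse or child of $r$, prefix that edge to the relay of $r$. Otherwise follow a directed path in $A$ from $c$ to its first node in $\mathbf Y\cup\mathbf Z$. This path lies in $R$. If it ends in $\mathbf Y$, it is a relay. If it ends in $\mathbf Z$, return along it to $c$, move to $r$, and follow the relay of $r$. $\square$

## 3 Transporting Causal Factors

We will compare members by passing through intermediate graphs. Nothing guarantees that $P$ is generated by a model for each of them, so we transport only the algebraic properties of $Q[\cdot]$ established by Tian and Pearl (2002). The following notion is a variant of the nested factorization of Richardson et al. (2023).

**Definition 1** (Factor System). *A factor system for $G$ over $P$ assigns a positive function $q_F$ to each tame set $F$ such that:*

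* *(Q1) $q_{\mathbf V}=P$;*
* *(Q2) $q_F$ depends only on $F\cup\mathrm{pa}(F)$;*
* *(Q3) $\sum_v q_F=q_{F\setminus v}$ for each sink $v$ of $G_F$;*
* *(Q4) $q_F=\prod_S q_S$ over the c-components $S$ of $G_F$.*

*A tame set is* determined *if any two factor systems over the same density agree on it.*

Every model yields a factor system, and a system for $G$ restricts to one for any supergraph. If $F_i$ consists of the first $i$ nodes of $F$ in a topological order $v_1,v_2,\dots$, then $q_S=\prod_{v_i\in S}q_{F_i}/q_{F_{i-1}}$ for each c-component $S$. Thus $q_F$ determines the factor of every set obtained by deleting sinks and c-components. In particular, $R$ is determined under the condition of (F6).

If $F$ is tame and saturated, then $\Phi(q_F)=\Phi(q_R)$. Indeed, $q_F=q_Rq_{F\setminus R}$, and these two factors share no argument outside $\mathbf X\cup\mathbf Z$.

**Lemma 2.** *Let $L\subseteq\mathrm{pa}(b)$ satisfy (1) in a diagram $G$. Obtain $N$ from $G$ by deleting either*

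* *(i) all bi-directed edges between $L$ and $b$; or*
* *(ii) an edge $a\to b$, where $a\in L$ has no child in $L$ and is the only spouse of $b$ in $L$.*

*Call $F$* safe *if $b\notin F$ or $L\subseteq F$. A safe set is tame in $G$ iff it is tame in $N$. Every factor system for $G$ yields one for $N$, over the same density, that agrees with it on all tame safe sets.*

*Proof.* Tameness passes to subgraphs. Conversely, let $F$ be safe and tame in $N$.

If $b\notin F$, the only possible new spouse of a c-component $S$ is $b$, and then $S$ meets $L$. If $S\subseteq L$, then $b$ is not a parent of $S$. Otherwise (1) shows that $b$ is already a spouse of $S$ in $N$.

If $b\in F$, then by (1) the c-components that merge with that of $b$ lie inside $L$. Their outside parents and spouses are parents and spouses of $b$, respectively. In both cases $F$ is tame in $G$.

Put $J=L$ in case (i) and $J=L\setminus a$ in case (ii). Let $[f]_F$ denote $\sum_a f$ if we are in case (ii) and $a\notin F$, and $f$ otherwise. For a set $S$ that is tame and forms one c-component in $N$, define

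$$\tilde q_S=q_S\quad\text{if } b\notin S,\qquad \tilde q_S=\frac{[q_{S\cup L}]_S}{q_{J\setminus S}}\quad\text{if } b\in S.$$

To see that these factors exist, let $b\in S$. The set $S\cup L$ is tame in $G$ by (1). Nodes of $J\setminus S$ are parents of $b$, so they are not spouses of $S$ in $N$. An outside node that is both a parent and a spouse of $J\setminus S$ would therefore lie outside $S\cup L$. By (1) it would be a parent and a spouse of $b$, which is impossible. So $J\setminus S$ is tame in $G$.

Extend $\tilde q$ by (Q4). Property (Q2) follows from (1).

Now let $F\ni b$ be tame in $N$ and have no $N$-spouse in $J\setminus F$. In case (ii), suppose also that $a\in F$ or that $a$ has no $N$-child in $F$. We claim that

$$\tilde q_F=[q_{F\cup L}]_F\,/\,q_{J\setminus F}.\tag{2}$$

Let $S$ be the c-component of $b$ in $N_F$. Let $F_1$ be the union of the other c-components meeting $L$, and $F_2$ the rest of $F$. By (1), $F_1\subseteq J$, and $F_2$ has no spouse in $S\cup L$. Hence $q_{F\cup L}=q_{S\cup L}q_{F_2}$ and $q_{J\setminus S}=q_{J\setminus F}q_{F_1}$. Substituting these into $\tilde q_F=\tilde q_Sq_{F_1}q_{F_2}$ gives (2).

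For $F\supseteq L\cup\{b\}$, equation (2) says that $\tilde q_F=q_F$. This proves (Q1) and the assertion about safe sets.

It remains to check (Q3) for a single c-component $S\ni b$ and a sink $v$ of $N_S$. The denominator $q_{J\setminus S}$ does not depend on $v$. In case (ii), if $a\notin S$, tameness implies that $a$ has no $N$-child in $S$. There are three possibilities.

* If $v=a$ in case (ii), apply (2) to $S\setminus a$.
* If $v\notin L\cup\{b\}$, then $v$ is a sink of $G_{S\cup L}$ by (1). Apply (Q3) in $G$, and then (2) to $S\setminus v$.
* If $v=b$, then (Q3) and (Q4) in $G$ give $\sum_b[q_{S\cup L}]_S=q_{S\setminus b}\,q_{J\setminus S}$. $\square$

**Corollary 1.** *A mark change transports factor systems in both directions. For safe sets, it preserves tameness, the value of the factor, and the property of being determined.*

*Proof.* Pass to the diagram containing both $a\to b$ and $a\leftrightarrow b$, and apply Lemma 2. $\square$

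Adapting a term of Perković et al. (2018), call a MAG *amenable* if every edge $X\to r$ with $r\in R$ is visible. Such a MAG can stand in for all of its diagrams.

**Proposition 1.** *Let $M$ be amenable with $R$ tame. Every model whose diagram has MAG $M$ yields a factor system for $M$ with $P_{\mathbf x}(\mathbf y|\mathbf z)=\Phi(q_R)$.*

*Proof.* Write $a\approx b$ if the diagram has an inducing path between $a$ and $b$ that is into both ends. This holds for every bi-directed edge of the diagram or of $M$. Concatenating paths shows, for distinct nodes, that

$$a\approx b,\quad a\approx c,\quad a\in\mathrm{An}(b)\quad\Longrightarrow\quad b\approx c.\tag{3}$$

Let $G^*$ be $M$ with $a\leftrightarrow b$ added whenever $a\approx b$. It contains the model's diagram. Put $L_b=\{c\in\mathrm{pa}_M(b):c\approx b\}$. The edges from $L_b$ to $b$ are invisible by (F4).

Taking the nodes $b$ in topological order, delete the bi-directed edges between $L_b$ and $b$. Condition (1) holds at each step: its first half follows from invisibility, and its second from (3) and the order of deletion. Lemma 2 thus leads from $G^*$ to $M$.

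It suffices to show that $R^*=R\cup\bigcup_{r\in R}L_r$ is safe at every step, saturated in $G^*$ and hence in $M$, and tame in $M$. Safety follows from (3).

By amenability, $R^*\setminus R\subseteq\mathbf Z$. Parents of $R^*$ are parents of $R$, so only the spouse rule needs checking. Let $c\in A\setminus R$ and $c\approx r\in R^*$. By (3) we may assume $r\in R$. The edge in $M$ is not $c\leftrightarrow r$, since $c\notin R$.

Suppose it is $r\to c$, which is then invisible. Necessarily $r\in\mathbf Z$. Follow the path of Lemma 1(a) backwards from $r$ for as long as it stays in the set $L$ of this edge. By (1), we find a spouse of $c$ in $R$ or a parent of $c$ in $T$, contradicting $c\notin R$. So $c\to r$, and $c\in L_r$.

Finally, let $D$ be a c-component of $M_{R^*\setminus R}$ that meets $L_r$, where $r\in R$. By (3) and ancestrality, an $M$-spouse in $D$ of a node of $L_r$ again lies in $L_r$, so $D\subseteq L_r$. A node that is both a parent and a spouse of $D$ then lies in $L_r\subseteq R^*$. Hence $R^*$ is tame. $\square$

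The next proof uses regime indicators (Dawid, 2002; Chen and Mooij, 2026) to hold the boundary of a set fixed.

**Proposition 2.** *Let $S$ be tame and form one c-component in each of two members $M,M'$. If the directed edges entering $S$ from outside are the same in both, then $M$ and $M'$ are linked by mark changes for which $S$ is safe.*

*Proof.* Add to both graphs two non-adjacent nodes $I_1,I_2$, each a parent of every node outside $S$. The resulting graphs are MAGs. Apart from edges and the triples $I_1\to u\leftarrow I_2$, their new minimal collider paths have the form $I_j,u,s_1,\dots,s_k$ with $u\notin S$ and $s_i\in S$.

Consider such a path in either graph. The arrowhead at $u$ is shared by hypothesis. If $k\ge2$, then $u$ is a spouse of $S$, so it has no child in $S$. By minimality it has no arrowhead from $s_2,\dots,s_k$ either. Hence $u,s_1,\dots,s_k$ is itself a minimal collider path and is shared. By (F1), the augmented graphs are equivalent.

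Link them by mark changes and restrict the sequence to $\mathbf V$. The arrowheads from $I_1$ persist throughout, since they belong to unshielded colliders. If a change had $b\in S$ and $L\not\subseteq S$, then $I_1$ would make its edge visible, contrary to (F2). $\square$

## 4 Conditional Causal Effects

**Definition 2** (Identifiability). *Let $\mathcal K$ be a nonempty set of Markov equivalent MAGs. The effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable from $\mathcal K$ if it is the same in any two models that have the same observational distribution and whose diagrams have MAGs in $\mathcal K$.*

We use two operations on a member $M$. In both, $A$, $R$ and $T$ refer to the graph before the operation.

* A *simplification* is a mark change from $c\leftrightarrow e$ to $c\to e$ with $e\notin A$ or $L\cup\{e\}\subseteq R$.
* The *elimination* of $v\in T\setminus\mathbf Y$ replaces $v\to c$ by $v\leftrightarrow c$ for the children $c\in R$, in topological order. It *succeeds* if each replacement is a mark change with $L\subseteq R$.

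**Lemma 3.** *Let $R$ be tame, and let $N$ result from a simplification or a successful elimination. Then $R(N)$ is tame, lies in $R$, and omits the eliminated node, if any. It is determined if $R$ is. Each factor system $q$ for $M$ yields a system $\tilde q$ for $N$ with $\Phi(\tilde q_{R(N)})=\Phi(q_R)$.*

*Proof.* The set $R$ is safe for every change, so Corollary 1 applies. A simplification leaves $A$ unchanged and $R$ saturated. An elimination replaces $A$ by $A\setminus v$, because by (1) the parents of $v$ are parents of its former children. Then $v$ is a sink of $N_R$, and $R\setminus v$ is saturated. In both cases $R(N)$ is obtained from $R$ by deleting sinks and c-components, and $\Phi$ is unchanged. $\square$

**Lemma 4.** *If $R$ is tame and no simplification applies, then every bi-directed edge $a\leftrightarrow u$ with $a\in R$ has an invariant arrowhead at $a$.*

*Proof.* Suppose not. Choose a topological order of $M$ with $a$ before $u$, and use it to orient the $\circ\!\!-\!\!\circ$ edges in (F3). This gives a member $M^+$ that contains $a\to u$ and whose arrowheads all occur in $M$.

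Among the edges $c\leftrightarrow e$ of $M$ with $c\in\mathrm{An}(a)$ and $e\in\mathrm{De}(u)$, choose one whose ends are farthest apart in the order. Replace it by $c\to e$ to obtain $N$. By this choice, $N$ is ancestral.

The arrowheads of $N$ lie between those of $M^+$ and those of $M$, so all three graphs have the same minimal collider paths. An inducing path of $N$ thus has a subsequence that is inducing in $M^+$. Hence $N$ is maximal and is a member.

We claim that every node $d$ on a directed path from $c$ to $a$ in $M$ is a spouse of $e$. No such $d$ is an $M$-ancestor of $u$ or $e$, because $c\leftrightarrow e$. Each is an $M^+$-ancestor of both. So $d$ is a spouse of $u$, or of $e$, whenever it is adjacent to it.

First, $d\leftrightarrow u$ by backward induction from $a$: a triple $d\to d'\leftrightarrow u$ is not a collider in $M^+$, so it is shielded. If $e\ne u$, the triple $u\leftrightarrow c\leftrightarrow e$ is shielded for the same reason, giving $u\to e$. For $d\ne c$, the path $d\leftrightarrow u\leftrightarrow c\leftrightarrow e$ is then inducing, so $d$ is adjacent to $e$. This proves the claim.

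In particular, $a\leftrightarrow e$. If $e\in A$, then $e$ lies in the c-component $S$ of $a$ in $M_R$. Tameness puts the path from $c$ to $a$ into $S$, one node at a time from its end. It then puts all of $L$ into $S$. So the change is a simplification, a contradiction. $\square$

Algorithm 1 compares two members. Primed symbols refer to $M'$, and all sets are recomputed after each operation.

___
**Algorithm 1** ALIGN$(M,M')$

Lines 3 and 4 also apply with the roles of $M$ and $M'$ exchanged.

1. If $R$ or $R'$ is not tame, return FAIL.
2. Simplify both graphs for as long as possible.
3. If some $v\in T\setminus\mathbf Y$ has no $M'$-child in $T\cup\mathbf Z$, eliminate $v$ in $M$. Go to line 2 if this succeeds, and return FAIL otherwise.
4. For each edge $X\to r$ of $M$ with $r\in R$ that is not an edge of $M'$, return FAIL unless
   * $r\in\mathbf Z$,
   * $\{r\}$ is a c-component of $M_R$, and
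   * $X$ is an $M'$-ancestor of every node of $\mathrm{pa}_M(r)\cap T$.
5. Return SUCCESS.
___

Each simplification removes a bi-directed edge. The sets $T,T'$ never grow, and each elimination shrinks one of them. So the algorithm runs in polynomial time.

Call a c-component *large* if it has at least two nodes.

**Lemma 5.** *On reaching line 4, $T=T'$, and $M_R$ and $M'_{R'}$ have the same large c-components. The bi-directed edges within such a component are invariant. Each directed edge entering it from outside has an invariant arrowhead, and belongs to both graphs if its tail is not a treatment.*

*Proof.* Since line 3 does not apply, $T\subseteq A'$. By Lemma 1(a) and (F1), each $t\in T$ is linked to $\mathbf Y$ in $M'$ by collider paths with ends in $T$ and interiors in $\mathbf Z$. Saturation gives $T\subseteq T'$, and symmetry gives equality.

Let $S$ be a large c-component of $M_R$. Its bi-directed edges are invariant by Lemma 4. If an entering edge $p\to s$ had a circle at $s$ in the PAG, it would be a $\circ\!\!-\!\!\circ$ edge. Then $p$ would be a spouse of $S$ by (F3), contradicting tameness.

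Since $S$ meets $T$ or has a parent in $T$, it follows that $S$ lies in a c-component of $M'_{R'}$. By symmetry, the two coincide. Finally, a parent $p\in T\cup\mathbf Z$ outside $S$ cannot be an $M'$-spouse of $S$, so its edges into $S$ are shared. $\square$

**Proposition 3.** *Suppose that ALIGN$(M,M')$ succeeds and $R$ is determined in $M$. Any factor systems $q,q'$ for $M,M'$ over the same density satisfy $\Phi(q_R)=\Phi(q'_{R'})$.*

*Proof.* By Lemma 3, we may work with the graphs at line 4. It suffices to show that $q_R/q'_{R'}$ does not depend on $T$.

By Lemma 5 and line 4, every large c-component $S$ meets the hypotheses of Proposition 2. Transport $q'$ to $M$ while keeping $q'_S$. Since $S$ is determined, $q_S=q'_S$.

Now let $\{r\}$ be a singleton c-component. Since $M$ is ancestral, $\{r\}$ is also a c-component of $M_{\mathrm{An}(r)}$, so $q_{\{r\}}=P(r\mid\mathrm{pa}(r))$. As in the theory of imsets (Studený, 2005), Möbius inversion gives functions $\psi_B$ of the variables in $B$ such that $\log P(W)=\sum_{B\subseteq W}\psi_B$ for all $W$. Thus

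$$\log q_{\{r\}}=\sum_{r\in B\subseteq\{r\}\cup\mathrm{pa}(r)}\psi_B .$$

Each set $B$ occurs for at most one $r$. By symmetry, it remains to show that every such $B$ containing some $t\in T$ also occurs for $M'$.

Let $h$ be the last node, in a topological order of $M'$, among $r$ and its $M'$-children in $B$. Each of these children is adjacent to every other node of $B$, since unshielded colliders are shared. By ancestrality, every node of $B\setminus h$ has an edge into $h$ in $M'$.

By line 4, each treatment in $B$ is an $M'$-parent of $r$ or an $M'$-ancestor of $t$. Neither is possible for a treatment equal to $h$, so $h\in T\cup\mathbf Z$. As $t=h$ or $t*\!\!\to h$, we get $h\in R'$.

Either $h=r$, or $h$ and $r$ are joined by a $\circ\!\!-\!\!\circ$ edge. So by (F3), $h$ has no invariant spouse in $T\cup\mathbf Z$. By Lemma 4, $\{h\}$ is a c-component of $M'_{R'}$. All non-treatments in $B\setminus h$ are therefore $M'$-parents of $h$. The treatments in $B$ are $M'$-ancestors of $r$ or $t$, hence of $h$, so they are parents of $h$ too. $\square$

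For the converse we use linear Gaussian models in which each node has several coordinates. Replace each node of a MAG by copies that are joined by bi-directed edges and inherit its other edges. A minimal collider path with at least two edges contains no two copies of one node, so this construction preserves maximality and equivalence. Hence (F5) extends to vector-valued nodes.

The coefficients of such a model are the regressions of each node on its parents. So a covariance $\Sigma$ in the common Gaussian model determines one effect $\gamma_M(\Sigma)$ for each member $M$. If the nodes outside a set are independent noise, then by (F1) and uniqueness each member uses only edges inside that set.

The *walk model* of a walk in $M$ gives a fresh coordinate to each occurrence of a node. That coordinate is a linear function, with nonzero coefficients, of its parents on the walk, a latent for each incident bi-directed edge of the walk, and private noise. Unused coordinates are independent noise.

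Suppose the walk starts with an edge out of $X$, continues in $T\cup\mathbf Z$ to $\mathbf Y$, and has exactly its occurrences of $\mathbf Z$ as colliders. Then the effect depends on $x$. To see this, insert the latents as vertices of the walk. Given the colliders, the other vertices have a tridiagonal precision matrix with nonzero off-diagonal entries, so the two ends are correlated. As $X$ is a source, intervening on it is the same as conditioning on it.

**Proposition 4.** *Suppose that $R$ and $R'$ are tame and determined. If ALIGN$(M,M')$ fails, then $\gamma_M\ne\gamma_{M'}$.*

*Proof.* Linear Gaussian models yield factor systems, so by Lemma 3 completed operations preserve $\gamma_M$ and $\gamma_{M'}$. We therefore let $M,M'$ be the graphs after the last execution of line 2.

*Failure at line 3.* Suppose that the replacement of $v\to c$ fails in the partly modified member $N$. We first show that one of two configurations exists.

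* **(α)** Some $X$ has $X\to v$ in $M$ and $v\to X$ in $M'$.
* **(β)** In $M$, some parent $X$ of $c$ is joined to $v$ by a collider path that is into $X$ and whose interior lies in $R\cap\mathrm{pa}(c)$.

Suppose that $N$ has another directed path from $v$ to $c$. Take a shortest one, $v\to u\to\dots\to c$. If $u$ were not adjacent to $c$, the triple $c,v,u$ and all consecutive triples of the path would be unshielded non-colliders. The edge $c*\!\!\to v$ of $M'$ would then force the whole path to be directed in $M'$, which is impossible. So $u\to c$. The order of replacement gives $u\notin R$, so $u$ is a treatment and (β) holds.

Suppose that $L\not\subseteq R$. Follow a bi-directed path in $L$ from $v$ to its first node outside $R$. That node is a parent of $c$ and an $M$-spouse of $R$. It is therefore a treatment, and (β) holds.

Otherwise $L\subseteq R$ and the edge is visible. Choose a shortest path
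$$w*\!\!\to p_1\leftrightarrow\dots\leftrightarrow p_k\leftrightarrow p_{k+1}=v$$
in $N$ with $p_i\in L$ and $w$ not adjacent to $c$. No collider path through these nodes joins $w$ to $c$ in $N$, so none does in $M'$.

If $k=0$, it follows that $v\to w$ in $M'$, so $w\notin T\cup\mathbf Z$. By Lemma 4, $w\to v$ in $M$. Hence $w$ is a treatment, and (α) holds.

If $k\ge1$, some arrowhead at $p_1,\dots,p_k$ is absent from $M'$. By Lemma 4, it lies on a directed edge of $M$, which is $w\to p_1$ or $v\to p_k$. Each case gives a shorter path:

* In the first case, $w$ is adjacent to $p_2$, and ancestrality gives $w*\!\!\to p_2$ in $N$.
* In the second case, the predecessor $p$ of $p_k$ is adjacent to $v$. We have $p*\!\!\to v$ in $N$, by ancestrality if $p\to p_k$, and by Lemma 4 and (F3) if $p\leftrightarrow p_k$. In the latter situation, the edge $v\to p_k$ of $M$ also excludes $p\to v$.

So (α) or (β) holds. We now derive a disagreement, using models supported on $T\cup\mathbf Z\cup\{X\}$.

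Assume first that $v\to X$ in $M'$. Put $r=v$ under (α) and $r=c$ under (β). Take the walk model of $X\to r$ followed by a relay of $r$. Its effect in $M$ depends on $x$.

Let $e\in T\cup\mathbf Z$ be an $M'$-child of $X$. Then $v$ is an ancestor but not a parent of $e$ in $M'$, so $e\perp v\mid\mathrm{pa}_{M'}(e)$ throughout the Gaussian model. Reassign the first coordinate of the walk from the node $X$ to the node $v$. The result is still a linear model for $M$, because $r=v$ or $v\to r$. So that coordinate is independent of $e$ given $\mathrm{pa}_{M'}(e)\setminus X$. In the original distribution, every $M'$-coefficient out of $X$ therefore vanishes, and $\gamma_{M'}$ does not depend on $x$.

Assume next that $v\to X$ is not in $M'$. Then (β) holds, and $v$ has no $M'$-child in the support. Hence $\gamma_{M'}$ depends only on the margin that omits $v$.

Take the walk model of the path in (β), followed by $v\to c$ and a relay of $c$. Here $X$ has no child, so the effect does not depend on $x$. Regress the first coordinate $v_0$ of $v$ on the coordinates preceding it on the walk:
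$$v_0=\lambda X+\sum_i\mu_ip_i+\eta .$$
The $p_i$ are all colliders, so $\lambda\ne0$.

Form a second model by substituting this expression, with fresh noise $\eta$, into the equation of the next coordinate, which belongs to $c$. Make $v_0$ independent noise, and absorb its link to its predecessor into that predecessor's noise. This is a model for $M$, since $X$ and the $p_i$ are parents of $c$. It has the same margin omitting $v_0$. Under intervention, the $p_i$ only add independent noise to the walk model of $X\to c$ and the relay, so its effect depends on $x$. Thus $\gamma_M$ distinguishes two covariances that $\gamma_{M'}$ does not.

*Failure at line 4.* There is a collider path $\pi$ in $M$ from $X$ to some $t\in T$, starting with $X\to r$ and with interior in $\mathbf Z$, such that no interior node is an $M'$-child of $X$ and some node of $\pi$ is not an $M'$-ancestor of $t$. We obtain it as follows.

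* If $r\in T$, take $X\to r$.
* If $r\in\mathbf Z$ lies in a large c-component $S$, take a shortest bi-directed path from $r$ to $S\cap T$. If that set is empty, go to a child in $S$ of some $t\in T$ and then to $t$. By Lemma 5, the node before $t$ is not an $M'$-ancestor of $t$. Also $X\leftrightarrow r$ in $M'$, so by tameness $X$ has no $M'$-child in $S$.
* Otherwise take $X\to r\leftarrow t$, with $t$ violating the last condition of line 4.

Take the walk model of $\pi$ followed by a relay of $t$. Its effect in $M$ depends on $x$. Order $M'_{T\cup\mathbf Z\cup\{X\}}$ topologically with the ancestors of $t$ first. Suppose some node of $R'$ has a nonzero $M'$-coefficient on $X$, and let $e$ be the first such node. It is not interior to $\pi$.

If $e$ follows $t$, conditioning on the predecessors of $e$ blocks the walk at $t$. Otherwise $X$ is an ancestor of $t$, so some collider of $\pi$ follows $t$ and blocks the walk. In both cases, the regression of $e$ on its predecessors has no $X$-term.

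By tameness, $X$ is not in the c-component of $e$. The conditional mean of the error of $e$ is thus a linear function of the errors of earlier nodes of that component. Expressed in observed variables, these errors have no $X$-term, by the choice of $e$. So the $X$-term of the regression equals the nonzero coefficient of $e$, a contradiction. Hence $Q[R']$, and with it $\gamma_{M'}$, does not depend on $x$. $\square$

We can now state the main result.

**Theorem 1.** *Let $\mathcal K$ be any nonempty set of Markov equivalent MAGs, and choose any $M_0\in\mathcal K$. The effect $P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable from $\mathcal K$ if and only if*

* *(a) it is identifiable in the single diagram $M_0$;*
* *(b) every $M\in\mathcal K$ is amenable; and*
* *(c) ALIGN$(M_0,M)$ succeeds for every $M\in\mathcal K$.*

*In that case, the expression given by (F6) for $M_0$ is valid in every diagram whose MAG lies in $\mathcal K$. If only the elements of $\mathcal K$ themselves are admitted as diagrams, the same holds without (b).*

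*Proof.* Assume (a)–(c), and take a model with density $P$ and MAG $M\in\mathcal K$. By (c), $R(M)$ is tame. By Proposition 1, the effect is $\Phi(q_{R(M)})$ for a factor system for $M$. If the diagram is $M$ itself, this holds without (b).

By (F2) and Corollary 1, there is also a system $q^0$ for $M_0$ over $P$. By (a), $R(M_0)$ is determined and $\Phi(q^0_{R(M_0)})$ is the stated expression. Proposition 3 shows that it equals the effect.

Conversely, assume that the effect is identifiable from $\mathcal K$. Each element of $\mathcal K$ is an admitted diagram. So (a) holds, and by (F6) every $R(M)$ is tame and determined.

Suppose that $X\to r$ is invisible in some $M\in\mathcal K$, with $r\in R$. Take the walk model of this edge and a relay. The same distribution arises if the dependence of $r$ on $X$ is produced by a shared latent instead. By (F4), both models are admitted, but only the first has an effect that depends on $x$. Hence (b) holds.

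If (c) fails for $M$, then $\gamma_{M_0}\ne\gamma_M$ by Proposition 4. The regression coefficients and covariances of these effects are rational in the parameters of $M_0$. So they differ at covariances arbitrarily close to the identity. There both error covariance matrices are strictly diagonally dominant, and can be generated by independent pairwise latents and private noise. This gives two admitted models with the same distribution and different effects. $\square$

### 4.1 Illustrative Examples

Consider $P_x(y)$ and the equivalent MAGs

* $M$: $v\to w\to X\to w'$, $\;v\to X\to Y$, $\;v\to Y$;
* $M'$: $w'\to X\to Y\to v\to w$, $\;X\to v$, $\;X\to w$.

In both, the only directed path from $X$ to $Y$ is the visible edge $X\to Y$. Yet the effect is not identifiable from $\{M,M'\}$: line 3 selects $v$, and its elimination fails because of $v\to X\to Y$. The two expressions are $\sum_vP(y|x,v)P(v)$ and $P(y|x)$.

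Next consider $P_x(y|z)$ and

* $M$: $w\to X\to Y\to Z\to w'$, $\;X\to Z$, $\;X\to w'$;
* $M'$: $Z\to w'\to X\to w$, $\;Z\to X\to Y$, $\;Z\to Y$.

Both are amenable, with $R=\{Y,Z\}$ and $R'=\{Y\}$. They disagree on the edge between $X$ and $Z$, but that edge passes line 4. So the effect is identifiable from $\{M,M'\}$ and equals $P(y|x,z)$.

The marks common to these two graphs are those of $X\to Y$ and $Z\to w'$. These marks also admit $M$ with $w\to X$ reversed, which is not amenable. Hence no sound method that sees only the PAG and the common marks can identify this effect.

### 4.2 Expressiveness and Complexity

Taking $\mathcal K$ to be the whole class, Theorem 1 identifies every effect identified by the algorithms of Jaber et al. (2019, 2022). Its last clause covers arbitrary sets of equivalent DAGs, including those treated by Perković (2020) and LaPlante and Perković (2025). Those algorithms avoid enumeration in their special cases. The next result shows that no polynomial algorithm handles general background knowledge unless P = NP.

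**Theorem 2.** *Identifiability is decidable in polynomial time when $\mathcal K$ is listed. If $\mathcal K$ is given by a PAG and a consistent condition that can be checked on a MAG in polynomial time, the problem is in coNP. It is coNP-hard even for three known edge marks, one treatment, one outcome and $\mathbf Z=\emptyset$.*

*Proof.* Conditions (a)–(c) take polynomial time per member, and any failure is witnessed by two members. Membership in the class can be checked in polynomial time (Ali et al., 2009). This proves the upper bounds.

For hardness we use Lemma 1 of Wang and Zhou (2026). From an instance of 3-uniform hypergraph two-colorability, it constructs in polynomial time a PAG with edges $g\circ\!\!\to h$ and $a\circ\!\!\to b$, whose members have no undirected edges. Some member contains $g\leftrightarrow h$. Some member contains both $g\leftrightarrow h$ and $a\leftrightarrow b$ iff the instance is colorable.

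Add nodes $X,Y$, adjacent to each other and to all old nodes. Consider the ancestral extensions of old members in which every edge from an old node to $X$ or $Y$ has an arrowhead at the new node. These are MAGs. Their new minimal collider paths are edges, and triples through $X$ or $Y$ with non-adjacent ends. By (F1), they all lie in one class. Let $\mathcal K$ consist of the members of that class satisfying
$$g\leftarrow\!\!*\,h,\qquad a\leftarrow\!\!*\,Y,\qquad b\to X .$$

Take an old member with $g\leftrightarrow h$. Make the ancestors of $b$ parents of $X$, and make all other new edges bi-directed. This gives an element of $\mathcal K$ with $X\leftrightarrow Y$.

If the old member also has $a\leftrightarrow b$, we may additionally make $X$ and the ancestors of $b$ parents of $Y$. This gives an element with $X\to Y$. A distribution in which only $X$ and $Y$ are dependent then shows that $P_x(y)$ is not identifiable.

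Conversely, if an element of $\mathcal K$ contains $X\to Y$, then $a$ is not an ancestor of $b$ in it. Its restriction to the old nodes is an old member with both edges bi-directed. So for an uncolorable instance, $X$ is never an ancestor of $Y$, and $P_x(y)=P(y)$. $\square$

## 5 Conclusion

We have characterized the conditional effects that are identifiable from an arbitrary set of Markov equivalent MAGs. One member supplies the expression, and each other member is checked against it in polynomial time. Every failure of identifiability is therefore witnessed by at most two members.

The result concerns knowledge expressible in terms of MAGs and assumes no selection bias. Its necessity direction uses vector-valued Gaussian variables, so it is not claimed for prescribed finite state spaces. Removing these restrictions is left open.
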